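# When M-quantiles determine the distribution: losses of negative type

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-quantile regression replaces the check function by an asymmetrically weighted convex loss, and its coefficients over all levels are read as a description of the conditional distribution. We study when this reading is justified. If an even convex loss is of negative type in the sense of Schoenberg, its M-quantiles determine the distribution among those with finite expected loss. We prove the converse for losses whose score is bounded and concave on the positive half-line, and either jumps at the origin or is sufficiently smooth. If such a loss is not of negative type, two different smooth symmetric densities have the same M-quantile at every level. We also show that $L_p$-quantiles, $p\ge1$, determine the distribution if and only if $p\le2$. When determination fails, all M-quantile slopes of a fixed effects model can vanish although its quantile slopes do not.

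**Keywords:** M-quantile, expectile, identification, negative type, fixed effects.

## 1 Introduction

Quantile regression with fixed effects describes how covariates act on the whole distribution of a repeated response (Koenker, 2004). Expectiles (Newey and Powell, 1987) and M-quantiles (Breckling and Chambers, 1988) serve the same purpose with smoother losses. Danilevicz, Reisen and Bondon (2024) formulate a panel model for conditional quantiles and fit it with the absolute, squared and Huber losses. They connect these methods through a theorem of Jones (1994): the M-quantiles of a distribution $F$ are the quantiles of another distribution $G_F$.

The change of loss preserves distributional information only if $G_F$ determines $F$. This is immediate for quantiles, and Newey and Powell (1987) give an inversion formula for expectiles. For other losses, the literature covers the forward map (Daouia and Paindaveine, 2019), risk measures (Bellini et al., 2014), elicitability (Taggart, 2022) and breakdown (Konen and Paindaveine, 2025). We know of no published criterion for injectivity with a general loss. The question is separate from the difficulties caused by short panels (Chiang and Wu, 2026; Khan and Tamer, 2026), since it remains when all coefficients are known exactly.

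We show that the relevant property is negative type, that is, positive definiteness of the second derivative of the loss.

i) Negative type is sufficient for every even convex loss, among distributions with finite expected loss (Theorem 1).

ii) It is necessary for bounded concave scores satisfying the regularity assumption (A3) below (Theorem 2).

iii) It is also necessary for the power losses of Chen (1996) (Theorem 3).

Losses that look interchangeable can therefore behave differently. The pseudo-Huber and log-cosh losses determine the distribution, whereas the Gaussian-smoothed Huber loss does not. The unsmoothed Huber loss is not of negative type, but it violates (A3) and is not covered by Theorem 2.

Several ingredients come from other areas. Negative type underlies energy distances (Lyons, 2013), where the transform of $F$ is linear, while here only a ratio of two transforms is known. Positivity of causal convolutions is a classical tool for Volterra equations (Nohel and Shea, 1976). The converse uses exponential functionals of subordinators (Bertoin and Yor, 2005) and a factorization related to Bernstein-gamma functions (Patie and Savov, 2018). It also uses the principle that a very small perturbation can make a non-normal operator singular (Hager, 2006).

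Section 2 presents the model and proves sufficiency. Section 3 proves necessity. Section 4 applies the results to common losses and to panel data, and Section 5 concludes.

## 2 Model and sufficient condition

### 2.1 The model

Let $\rho_\tau(u)=|\tau-\mathbf 1_{u\le0}|\,g(u)$, where the loss $g$ satisfies (A1) below. Any scale or tuning constant in $g$ is held fixed. The score $\psi$ is the right derivative of $g$ on $[0,\infty)$, and $k$ is the measure on $[0,\infty)$ with $k[0,t]=\psi(t)$. Let $\mathcal P$ be the set of distributions with $\mathbb E\,g(Y-y)<\infty$ for all $y$. Define

$$Ku(y)=\int u(y-t)\,k(dt),\qquad K^*u(y)=\int u(y+t)\,k(dt),$$

$$A_F=KF,\qquad B_F=K^*(1-F),\qquad G_F=\frac{A_F}{A_F+B_F},$$

with $0/0=1$, a case that arises only for a point mass.

The right derivative of $y\mapsto\mathbb E\rho_\tau(Y-y)$ is $(1-\tau)A_F-\tau B_F$. The function $G_F$ is a distribution function, and the $\tau$th M-quantile is $M_F(\tau)=\inf\{y:G_F(y)\ge\tau\}$ (Jones, 1994; Daouia and Paindaveine, 2019, Theorem 2.1). Thus $M_F$ and $G_F$ carry the same information. We call $g$ *determining* if $F\mapsto M_F$ is injective on $\mathcal P$.

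For subject $i$ and occasion $j$, the M-quantile model with fixed effects is

$$M_{Y_{ij}}(\tau\mid \mathbf X_{ij})=\mathbf X_{ij}\boldsymbol\beta(\tau)+\alpha_i(\tau),\qquad \tau\in(0,1).\tag{1}$$

### 2.2 Loss functions

We use the following assumptions.

**(A1)** The loss $g$ is convex, nonnegative and even, and $g(u)=0$ exactly when $u=0$.

**(A2)** The score $\psi$ is bounded and concave on $(0,\infty)$.

**(A3)** Either $\psi(0)>0$, or $\psi$ has a Lipschitz derivative on $(0,\infty)$ and $\psi''$ is Hölder continuous on some interval $(0,t_0)$.

Assumption (A2) describes the usual robust convex losses, which have bounded influence and decreasing curvature. Under (A2), assumption (A3) holds for every loss with a corner at the origin and for every score that is $C^3$ on $[0,\infty)$ with bounded second derivative.

The loss is of *negative type* if $\sum_{i,j}c_ic_jg(x_i-x_j)\le0$ whenever $\sum_ic_i=0$. By von Neumann and Schoenberg (1941), this is equivalent to

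$$g(x)=\int\frac{1-\cos\xi x}{\xi^2}\,\Pi(d\xi)\tag{2}$$

for a positive measure $\Pi$, the integrand being $x^2/2$ at $\xi=0$.

Write $\hat u(\xi)=\int e^{-i\xi y}u(y)\,dy$. For real, compactly supported $u$ of bounded variation, integration by parts gives

$$\mathcal E(u):=\int u\,Ku=\int u\,K^*u=-\frac12\iint g(x-y)\,du(x)\,du(y).\tag{3}$$

Under (2) we have $\mathcal E(u)=\frac12\int|\hat u|^2d\Pi$, so $\sqrt{\mathcal E}$ is a seminorm.

If $\psi$ is bounded, then $\mathcal E(u)=(2\pi)^{-1}\int|\hat u|^2\kappa$, where

$$\kappa(\xi)=\int\cos(\xi t)\,k(dt).$$

Applying (3) to step functions, which are dense in $L^2$, shows that such a loss is of negative type exactly when $\kappa\ge0$.

### 2.3 Sufficiency

**Theorem 1.** *Assume (A1) and let $g$ be of negative type. For every distribution function $G$, at most one $F\in\mathcal P$ satisfies*

$$(1-G)A_F=GB_F.\tag{4}$$

*In particular, $g$ is determining. If $\int t\,k(dt)<\infty$, uniqueness holds among all distributions.*

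*Proof.* Let $F_1,F_2$ satisfy (4), and put $D=F_1-F_2$. Then

$$(1-G)KD+GK^*D=0.$$

Multiply by $u_s=D\mathbf 1_{[-s,s]}$ and integrate. The value $Ku(y)$ depends only on $u$ to the left of $y$, and $K^*u(y)$ only on $u$ to the right. Writing $G(y)=\int\mathbf 1_{t\le y}\,dG(t)$ and using Fubini's theorem, we obtain

$$\int\left[\mathcal E(u_s\mathbf 1_{(-\infty,t)})+\mathcal E(u_s\mathbf 1_{[t,\infty)})\right]dG(t)=-r_s,\tag{5}$$

where

$$r_s=\int(1-G)\,u_s\,K(D\mathbf 1_{(-\infty,-s)})+\int G\,u_s\,K^*(D\mathbf 1_{(s,\infty)}).$$

We claim that $r_s\to0$ as $s\to\infty$. By (4), both $(1-G)K|D|$ and $GK^*|D|$ are at most $\sum_j\min(A_{F_j},B_{F_j})$. This bound is integrable when $F_j\in\mathcal P$, because $\int_{-\infty}^0A_F+\int_0^\infty B_F=\mathbb E\,g(Y)$. Dominated convergence proves the claim. If instead $\int t\,k(dt)<\infty$, it follows from

$$|r_s|\le2\sup_{|y|>s}|D(y)|\int t\,k(dt).$$

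Both terms in the integrand of (5) are nonnegative. For $-s\le t<t'\le s$,

$$\mathcal E(D\mathbf 1_{[t,t')})\le2\mathcal E(u_s\mathbf 1_{(-\infty,t)})+2\mathcal E(u_s\mathbf 1_{(-\infty,t')}).$$

Fatou's lemma gives $\mathcal E(D\mathbf 1_{[t,t')})=0$ for $G\otimes G$-almost all $t<t'$. Let $S$ be the support of $G$. By continuity,

$$\int_t^{t'}D(y)e^{-i\xi y}\,dy=0\qquad\text{for all }t,t'\in S,\ \xi\in\operatorname{supp}\Pi.\tag{6}$$

A Lipschitz function has zero derivative almost everywhere on a level set. Since $\Pi\ne0$, it follows that $D=0$ almost everywhere on $S$.

Consider a component of $\mathbb R\setminus S$, on which $G$ is constant. The function $A_{F_j}$ is nondecreasing and $B_{F_j}$ is nonincreasing, so (4) forces at least one of them to be constant there. Since $0\in\operatorname{supp}k$ by (A1), $F_j$ has no mass in the component. Hence $D$ equals a constant $D_0$ on it.

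If the component is unbounded, then $D_0=0$. If it is $(t,t')$, then (6) gives $0=\mathcal E(D\mathbf 1_{[t,t')})=D_0^2\,g(t'-t)$, and again $D_0=0$. Thus $F_1=F_2$. $\square$

## 3 Necessary condition

**Theorem 2.** *Under (A1)–(A3), $g$ is determining if and only if it is of negative type. If it is not, there are two different smooth, positive, even probability densities, each with a finite exponential moment, whose M-quantiles agree at every level.*

Throughout Sections 3.1–3.4, $g$ satisfies (A1)–(A3) and is not of negative type. We first solve (4) when $G$ is logistic with scale $1/(2h)$. As $h\to0$, the inverse of the corresponding linear operator acquires an exponentially large part of rank one. An exponentially small oscillation of $G$ then creates a null vector, and a second oscillation preserves a positive solution. Constants $C$ do not depend on $h$.

### 3.1 The phase function

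Let $\Psi(s)=\int_0^\infty e^{-st}\psi(t)\,dt$. By (A2),

$$\sigma(s):=s^2\Psi(s)=\psi(0)s+\int_0^\infty(1-e^{-st})\,\mu(dt),\qquad \mu(t,\infty)=\psi'(t+).$$

This is the Laplace exponent of a subordinator $(Z_t)$. For $h\le1$,

$$\operatorname{Re}\sigma(h+i\xi)\ge\sigma(h)\ge h/C.\tag{7}$$

On the imaginary axis, $\operatorname{Re}\sigma(i\xi)\ge0$ and $\operatorname{Im}\sigma(i\xi)=\xi\kappa(\xi)$.

We have $\sigma(i\xi)\ne0$ for $\xi\neq0$. If $\psi(0)=0$, then $\mu$ has a density and the real part is positive. If $\psi(0)>0$ and the real part vanishes, then $\sigma(i\xi)=i\xi\psi(0)$.

Thus $\theta(\xi)=\arg\sigma(i\xi)\in[-\pi/2,\pi/2]$ is odd, continuous away from zero, and has the sign of $\kappa$ on $(0,\infty)$. Let $\Phi$ be a primitive of $\theta$. It is even and $(\pi/2)$-Lipschitz. Put

$$\Delta(\xi)=\Phi(\xi)-\inf_{u\ge\xi}\Phi(u),\qquad\xi\ge0.$$

**Lemma 1.** *The function $\Delta$ is finite, continuous and tends to zero at infinity. Its maximum $d$ and its largest maximizer $\zeta$ are positive.*

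*Proof.* If $\psi(0)>0$, then $\kappa\to\psi(0)$ by the Riemann–Lebesgue lemma, so $\Phi$ is eventually increasing.

Otherwise, multiply $g$ by a constant so that $\psi'(0+)=1$. Let $n=-\psi''\mathbf 1_{(0,\infty)}\in L^1\cap L^2$. Then $\sigma(i\xi)=1-\hat n(\xi)$, and for large $\xi$,

$$\theta(\xi)=\int_0^\infty\sin(\xi t)\,n(t)\,dt+O(|\hat n(\xi)|^2).$$

The remainder is integrable. Write $n(t)=n(0+)e^{-t}+n_1(t)$ for $t>0$, where $n_1(t)/t$ is integrable by (A3). The first summand contributes $n(0+)\xi/(1+\xi^2)\ge0$ to $\theta$. The second contributes

$$\int_0^\infty(\cos\xi t-\cos ut)\,\frac{n_1(t)}t\,dt$$

to $\Phi(u)-\Phi(\xi)$. This tends to zero as $\xi\to\infty$, uniformly in $u\ge\xi$.

In both cases $\Delta\to0$, and finiteness and continuity follow. Since $\kappa$ takes a negative value, $d>0$. Since $\kappa(0)>0$, $\Phi$ increases strictly just to the right of zero, so $\zeta>0$. $\square$

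Choose the additive constant in $\Phi$ so that $\inf_{[\zeta,\infty)}\Phi=0$ and $\Phi(\zeta)=d$. At least one of the following cases holds, and we fix one.

(a) Some $\lambda>2\zeta$ satisfies $\Phi(\lambda)>0$ and $\Phi(\lambda-\zeta)\Phi(\lambda+\zeta)=0$.

(b) $\Phi$ tends to zero at infinity and is positive at arbitrarily large points.

(c) $\Phi=0$ on $[2\zeta,\infty)$.

Indeed, if $\liminf_{\xi\to\infty}\Phi(\xi)>0$, adding $\zeta$ to the largest zero of $\Phi$ gives (a). Otherwise $\Phi=\Delta$ on $[\zeta,\infty)$, so $\Phi\to0$. If (b) and (c) then both fail, a point of $\{\Phi>0\}$ close to its supremum gives (a).

Fix $m>\zeta$ such that $\Phi>0$ on $[\zeta,3m-2\zeta]$, with $2m<\lambda$ in case (a). Then fix $\gamma>0$ such that

$$\gamma<m-\zeta,\qquad \sup_{\xi\ge m}\Delta(\xi)\le d-\gamma,\tag{8}$$

with $\gamma<\Phi(\lambda)$ in case (a). These choices give $\inf_{[m+\gamma,\infty)}\Phi=0$, and hence $\Phi\le d$ on $[-m,m]$.

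### 3.2 A distribution with logistic M-quantiles

For a signed density $f$, write $\tilde f(s)=\int e^{-sy}f(y)\,dy$ and

$$A_f(y)=\int_0^\infty\psi(t)f(y-t)\,dt,\qquad B_f(y)=\int_0^\infty\psi(t)f(y+t)\,dt.$$

Put $a_f=e^{-hy}A_f$ and $b_f=e^{hy}B_f$. If $f$ is even and $e^{-hy}f$ lies in $L^1$ or $L^2$, then

$$\hat a_f(\xi)=\Psi(h+i\xi)\,\tilde f(h+i\xi),\qquad b_f(y)=a_f(-y).\tag{9}$$

The norm $\|\cdot\|_{C^2}$ is the sum of the suprema of a function and its first two derivatives, in absolute value.

**Lemma 2.** *For $h\le1$ there is a smooth even probability density $f_0$, with a finite exponential moment, such that $a_{f_0}=b_{f_0}$ and*

$$f_0(y)\ge C^{-1}he^{-2h|y|},\qquad\|B_{f_0}\|_{C^2}\le C.$$

*The function $w_0=a_{f_0}+b_{f_0}$ satisfies*

$$0\le\hat w_0(\xi)\le Ch^{-1}e^{-\pi|\xi|/(2h)},\qquad C^{-1}\le\int\hat w_0\le C.\tag{10}$$

*Proof.* Let $I_t=\int_t^\infty e^{-2hZ_u}du$, $I=I_0$ and $\Lambda(z)=\mathbb EI^z$. For $z>0$ we have $I^z=z\int_0^\infty I_t^{z-1}e^{-2hZ_t}dt$. Also, $I_t$ is $e^{-2hZ_t}$ times an independent copy of $I$. This gives the classical recursion (Bertoin and Yor, 2005)

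$$\Lambda(z)=\frac{z}{\sigma(2hz)}\,\Lambda(z-1).$$

It shows that $\Lambda$ is finite on $(-1,\infty)$, and it extends analytically to $\operatorname{Re}z>0$.

Let $f_0$ be the density of $(L+\log I-\log I')/(2h)$. Here $L$ is standard logistic, $I'$ is a copy of $I$, and the three variables are independent. With $z=s/(2h)$ and $0<\operatorname{Re}z<1$,

$$\tilde f_0(s)=\frac{\pi z}{\sin\pi z}\Lambda(z)\Lambda(-z),\qquad \Psi(s)\tilde f_0(s)=\frac{\pi\,\Lambda(z-1)\Lambda(-z)}{4h^2\sin\pi z}.$$

Consequently,

$$\hat a_{f_0}(\xi)=\frac{\pi\,|\Lambda(-\frac12+\frac{i\xi}{2h})|^2}{4h^2\cosh(\pi\xi/2h)}.$$

This function is even, so $a_{f_0}=b_{f_0}$. It also gives $0\le\hat w_0(\xi)\le\hat w_0(0)/\cosh(\pi\xi/2h)$. Since $A_{f_0}$ and $B_{f_0}$ are bounded by $\psi(\infty)$, we have $w_0\le Ce^{-h|y|}$ and $\hat w_0(0)\le C/h$.

The recursion gives $\mathbb EI^2\le2(\mathbb EI)^2$. By the Paley–Zygmund and Markov inequalities, $I/\mathbb EI\in[1/2,16]$ with probability at least $1/16$. Thus $|\log I-\log I'|\le\log32$ with probability at least $1/256$, which proves the lower bound on $f_0$. Hence $\int\hat w_0=4\pi A_{f_0}(0)$ is bounded away from zero and infinity.

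Finally, $f_0$ is a mixture of translated logistic densities. Its first two derivatives are therefore bounded in $L^1$, which bounds $\|B_{f_0}\|_{C^2}$. $\square$

### 3.3 The linear equation

Let $\mathcal H$ be the space of real functions with $\|u\|^2=\int e^{2|\xi|}|\hat u(\xi)|^2d\xi<\infty$. Define the probability density $\omega_h$ and the even function $W$ by

$$\omega_h(\xi)=\frac\pi{4h}\cosh^{-2}\left(\frac{\pi\xi}{2h}\right),\qquad W=\exp(h^{-1}\omega_h*\Phi).$$

Since $\Phi$ is $(\pi/2)$-Lipschitz,

$$C^{-1}e^{\Phi/h}\le W\le Ce^{\Phi/h},\qquad|(\log W)'|\le\frac{\pi}{2h}.\tag{11}$$

We also write $W$ for the corresponding Fourier multiplier. Its inverse is bounded because $\Phi$ is bounded below.

For odd $r\in\mathcal H$, the function $z=W^{-1}r$ is smooth, odd and square integrable. So $v=\coth(hy)\,z$ is even and square integrable. Define $Rr=Wv$.

**Lemma 3.** *For small $h$, the operator $R$ maps odd elements of $\mathcal H$ to even ones. It equals $V+N$, where $\|N\|\le C$ and*

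$$\widehat{Vr}(\xi)=\frac{W(\xi)}h\int_{|\xi|}^\infty\frac{i\hat r(u)}{W(u)}\,du.\tag{12}$$

*For each odd $r\in\mathcal H$ there is a smooth, real, even $f$ with*

$$\int f=0,\qquad a_f+b_f=Rr,\qquad b_f-a_f=r,$$

$$\|B_f\|_{C^2}\le Ch^{-3/2}(\|r\|+\|Rr\|),\qquad |f(y)|\le Ch^{-1}e^{-2h|y|}\,\|e^{-2h\,\cdot}A_f\|_{C^2}.\tag{13}$$

*Proof.* *Step 1: the decomposition.* Split $\coth(hy)$ into $1/(hy)$ and a remainder. The transform of $z(y)/y$ is $i\int_{|\xi|}^\infty\hat z$, which gives (12). After conjugation by the weight $e^{|\xi|}$, the kernel of $V$ is at most $Ch^{-1}e^{d/h}e^{-(u-|\xi|)}$ in modulus. Young's inequality shows that $V$ is bounded.

The remainder is bounded by one. In frequency it acts as principal value convolution with

$$-\frac ih\,\frac{\operatorname{sgn}u}{e^{\pi|u|/h}-1},$$

so this convolution has $L^2$ norm at most one. By (11), the logarithm of $e^{|\xi|}W(\xi)$ is $3\pi/(4h)$-Lipschitz for small $h$. Conjugation by this weight changes the kernel by at most

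$$\frac1h\,\frac{e^{3\pi|u|/(4h)}-1}{e^{\pi|u|/h}-1}.$$

The integral of this bound is finite and independent of $h$. Hence $\|N\|\le C$.

*Step 2: a factorization.* On the strip $s=x+i\xi$, $0<x<h$, let $\Theta$ be analytic with $\operatorname{Im}\Theta=P_x*\theta$, where

$$P_x(\xi)=\frac1{2h}\,\frac{\sin(\pi x/h)}{\cosh(\pi\xi/h)-\cos(\pi x/h)}$$

is the Poisson kernel. The imaginary part has boundary values $\theta$ at $x=0$ and zero at $x=h$. Reflection extends $\Theta$ to $0<x<2h$.

Since $-\partial_xP_x=\omega_h/h$ at $x=h$, the Cauchy–Riemann equations give $\frac d{d\xi}\Theta(h+i\xi)=h^{-1}\omega_h*\theta$. Choose the additive constant so that $\Theta(h+i\xi)=\log W(\xi)$. As $W$ is even, $\Theta(\bar s)=\overline{\Theta(s)}$.

Put $\chi=\Theta-\log\sigma$. Its imaginary part is bounded by $\pi$ and vanishes on $x=0$. The exceptional point $s=0$ is removable by boundedness. Reflection extends $\chi$ to an even analytic function on $|x|<2h$, real on the real axis. The gradient estimate for bounded harmonic functions gives $|\chi'|\le C/h$ on $|x|\le3h/2$. By construction,

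$$s^2e^{\chi(s)}=\frac{W(\xi)}{\Psi(s)}\qquad\text{for }s=h+i\xi.\tag{14}$$

*Step 3: construction of $f$.* On $|x|\le3h/2$, the function $s^2e^{\chi(s)+s^2/n}$ has Gaussian decay. It is therefore the bilateral Laplace transform of a real even function $k_n$ that has integral zero and is $O(e^{-3h|y|/2})$.

Put $p=v/(2\cosh hy)$ and $f_n=k_n*p$. Each $f_n$ is even and has integral zero. Since $e^{-hy}p=(v-z)/2$, equation (14) gives

$$\widehat{e^{-hy}f_n}(\xi)=e^{(h+i\xi)^2/n}\,\frac{\widehat{Rr}(\xi)-\hat r(\xi)}{2\Psi(h+i\xi)}.$$

By (7), $|\Psi(h+i\xi)|^{-1}\le Ch^{-1}(1+\xi^2)$. Thus $e^{-hy}f_n$ converges in every Sobolev space $H^j$ to $e^{-hy}f$, where $f$ is smooth and even.

Evenness and the Cauchy–Schwarz inequality on $(-\infty,0)$ give $f_n\to f$ in $L^1$ and

$$\sum_{j\le2}\|f^{(j)}\|_{L^1}\le Ch^{-3/2}(\|r\|+\|Rr\|).$$

This proves $\int f=0$ and the first bound in (13). By (9), $a_f=(Rr-r)/2$ and $b_f=(Rr+r)/2$.

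The positive measure $\mathcal U=\int_0^\infty\mathbb P(Z_t\in\cdot)\,dt$ has Laplace transform $1/\sigma$. Comparing transforms on $\operatorname{Re}s=h$ gives $f=\mathcal U*A_f''$. Therefore

$$|f(y)|\le\frac{e^{2hy}}{\sigma(2h)}\sup_xe^{-2hx}|A_f''(x)|.$$

Evenness and (7) give the second bound in (13). $\square$

### 3.4 Construction of the two densities

Split the kernel in (12) over the regions $|\xi|<m<u$, $|\xi|<u<m$ and $m<|\xi|<u$. This writes $V=V_0+V_1+V_2$. By (8), (11) and Young's inequality,

$$\|V_1\|\le Ch^{-1}e^{d/h},\qquad\|V_2\|\le Ch^{-1}e^{(d-\gamma)/h}.\tag{15}$$

The first part has rank one: $V_0r=e^{d/h}\varphi(r)\,w_*$, where

$$\hat w_*=e^{-d/h}W\mathbf 1_{[-m,m]},\qquad\varphi(r)=\frac1h\int_m^\infty\frac{i\hat r(u)}{W(u)}\,du.$$

Here $\|w_*\|\le C$ and $\|\varphi\|\le C/h$.

A *sine polynomial* is a finite sum $\sum_jc_j\sin(\lambda_jy)$ whose frequencies do not depend on $h$. Its *size* is $\sum_j|c_j|$. Multiplication by it has norm at most $C$ times its size on $\mathcal H$.

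**Lemma 4.** *Let $0<\varepsilon<\gamma$. For small $h$ there are sine polynomials $\delta_1,\delta_2$ of size at most $e^{\varepsilon/h}$ such that*

$$\varphi(\delta_1w_*)=1,\qquad|\varphi(\delta_1w_0)|\le e^{-\gamma/h},\qquad\varphi(\delta_2w_0)=1.$$

*The frequencies of $\delta_1$ exceed $2m$, and those of $\delta_2$ are at least $m+\gamma$.*

*Proof.* For $\lambda>m$, put

$$J_1(\lambda)=2h\,\varphi(\sin(\lambda y)w_0)=\int_m^\infty\frac{\hat w_0(u-\lambda)-\hat w_0(u+\lambda)}{W(u)}\,du.$$

By (10), $\hat w_0$ is nonnegative, has mass of order one and concentrates at zero. For $u\ge m$,

$$\tfrac\pi2|u-\lambda|+\Phi(u)\ge\max\{\Phi(\lambda),\tfrac\pi2|u-\lambda|\}.$$

Together with (11), these facts give

$$J_1(\lambda)=e^{-(\Phi(\lambda)+o(1))/h}+O(e^{-\pi m/h}).\tag{16}$$

For $\lambda>2m$, put

$$J_2(\lambda)=2h\,\varphi(\sin(\lambda y)w_*)=\int_{-m}^m\frac{\hat w_*(\xi)}{W(\lambda+\xi)}\,d\xi.$$

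The integrand is positive and bounded. Restricting it to neighborhoods of $\pm\zeta$ gives

$$e^{-(\min\{\Phi(\lambda-\zeta),\Phi(\lambda+\zeta)\}+o(1))/h}\le J_2(\lambda)\le C.\tag{17}$$

Choose $\lambda_2\ge m+\gamma$ with $\Phi(\lambda_2)<\varepsilon/2$, and set $\delta_2=2h\sin(\lambda_2y)/J_1(\lambda_2)$. In case (a), set $\delta_1=2h\sin(\lambda y)/J_2(\lambda)$. The stated properties follow from (16) and (17).

In cases (b) and (c), put $\varrho=J_2/J_1$. It suffices to find $\lambda,\lambda'>2m$, with $\Phi<\varepsilon/2$ at both points, such that $|\varrho(\lambda)-\varrho(\lambda')|\ge e^{-o(1)/h}$. We then take

$$\delta_1=\frac{2h}{\varrho(\lambda)-\varrho(\lambda')}\left(\frac{\sin\lambda y}{J_1(\lambda)}-\frac{\sin\lambda'y}{J_1(\lambda')}\right),$$

which has $\varphi(\delta_1w_*)=1$ and $\varphi(\delta_1w_0)=0$.

In case (b), follow an arithmetic progression of step $\zeta$ from a large point where $\Phi>0$. Since $\Phi\to0$, we find $\lambda>2m$ with $\Phi(\lambda+\zeta)<\Phi(\lambda)<\varepsilon/2$. Choose $\lambda'>2m$ with $\Phi(\lambda')<\Phi(\lambda)-\Phi(\lambda+\zeta)$. Then (16) and (17) give $\varrho(\lambda)-\varrho(\lambda')\to\infty$.

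In case (c), take $\lambda=3m-\zeta$ and $\lambda'=4m$, so that $\Phi(\lambda-\zeta)>0$. The kernel $\omega_h$ has exponential tails. Hence, up to errors exponentially small in $1/h$, we have $1/W=1$ on $[2m,\infty)$ and $1/W\le1$ on $[m,\infty)$. Up to such errors, both $J_1(\lambda)$ and $J_1(\lambda')$ equal $\int\hat w_0$. Moreover,

$$J_2(\lambda')-J_2(\lambda)=\int_{-m}^m\hat w_*(\xi)\left(\frac1{W(\lambda'+\xi)}-\frac1{W(\lambda+\xi)}\right)d\xi.$$

The bracket has an exponentially small negative part. It exceeds $1/2$ on a fixed neighborhood of $-\zeta$, where $\hat w_*$ has mass at least $e^{-o(1)/h}$. This gives the required separation. $\square$

*Proof of Theorem 2.* Sufficiency is Theorem 1. For necessity, apply Lemma 4 with $\varepsilon=\gamma/24$. For $(t_1,t_2)\in[0,2]\times[-1,1]$, put

$$\delta=e^{-d/h}\left(t_1\delta_1+t_2e^{-\gamma/(2h)}\delta_2\right).$$

Let $q=e^{2\varepsilon/h}$. For small $h$, it exceeds $e^{\varepsilon/h}$ times any fixed power of $1/h$.

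On even elements of $\mathcal H$, define

$$Tu=(V_1+V_2+N)(\delta u),\qquad T_0u=t_1e^{-d/h}V_1(\delta_1u).$$

By (15) and $\gamma\le d$,

$$\|T_0\|\le q,\qquad\|T-T_0\|\le qe^{-\gamma/(2h)}.$$

The operator $V_1$ reads and produces only frequencies in $[-m,m]$. Multiplication by $\delta_1$ moves this interval outside itself. Therefore $T_0^2=0$ and $T_0w_*=0$. Factoring

$$1-T=(1-T_0)\{1-(1+T_0)(T-T_0)\}$$

shows that $1-T$ is invertible, with inverse of norm at most $4q$.

All frequencies of $\delta$ are at least $m+\gamma$, so (10) controls the transform of $\delta w_0$ on $[-m,m]$. We obtain

$$\|Tw_0\|\le qe^{-\gamma/h},\qquad\|Tw_*\|\le qe^{-\gamma/(2h)}.$$

Define $w_1=(1-T)^{-1}w_0$ and $w_2=(1-T)^{-1}w_*$. They are continuous in $(t_1,t_2)$ and satisfy

$$\|w_1-w_0\|\le4q^2e^{-\gamma/h},\qquad\|w_2-w_*\|\le4q^2e^{-\gamma/(2h)}.\tag{18}$$

The functional $u\mapsto e^{d/h}\varphi(\delta u)$ has norm at most $q$, and $q^3=e^{\gamma/(4h)}$. Lemma 4 and (18) give, uniformly on the rectangle,

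$$e^{d/h}\varphi(\delta w_2)=t_1+O(e^{-\gamma/(4h)}),\qquad e^{(d+\gamma/2)/h}\varphi(\delta w_1)=t_2+O(e^{-\gamma/(4h)}).$$

By the Poincaré–Miranda theorem, for small $h$ some $(t_1,t_2)$ makes the first expression equal to one and the second equal to zero. At this point $V_0(\delta w_2)=w_*$ and $V_0(\delta w_1)=0$. Consequently,

$$w_1=w_0+R(\delta w_1),\qquad w_2=R(\delta w_2),\qquad w_2\ne0.$$

Let $f_1$ and $f_2$ be given by Lemma 3 for $r=\delta w_1$ and $r=\delta w_2$. Both have integral zero, and $f_2\ne0$. The two functions $f=f_0+f_1$ and $f=f_2$ satisfy $b_f-a_f=\delta(a_f+b_f)$. Equivalently,

$$A_f=e^{2hy}\,Q\,B_f,\qquad Q=\frac{1-\delta}{1+\delta}.\tag{19}$$

It remains to check positivity. From (19) and $A_{f_0}=e^{2hy}B_{f_0}$,

$$e^{-2hy}A_{f_1}=QB_{f_1}+(Q-1)B_{f_0},\qquad e^{-2hy}A_{f_2}=QB_{f_2}.$$

The norms $\|Q-1\|_{C^2}$, $\|\delta w_1\|$ and $\|w_1-w_0\|$ are exponentially small. By (13) and Lemma 2, $|f_1|\le f_0/2$ for small $h$. For that fixed $h$, the same bounds show that $f_2/f_0$ is bounded.

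Hence $f_0+f_1\pm\eta f_2$ are two different smooth, positive, even probability densities when $\eta>0$ is small. They are at most $2f_0$, so they have a finite exponential moment. By (19), they have the same ratio $A_f/B_f$, and therefore the same M-quantiles. $\square$

### 3.5 Power losses

**Theorem 3.** *For $p\ge1$, the loss $|u|^p$ is determining if and only if $p\le2$.*

*Proof.* For $p\le2$ the loss is of negative type, and Theorem 1 applies. For $p>2$ we multiply a Laplace transform by a periodic factor, as in Stieltjes' examples for the moment problem.

The standard logistic law is infinitely divisible, with Lévy density $\{|t|(e^{|t|}-1)\}^{-1}$. Its convolution power of order $a>0$ has a density $\ell_a$ with $\tilde\ell_a(s)=(\pi s/\sin\pi s)^a$.

Here $\Psi(s)=\Gamma(p+1)s^{-p}$. With $h=1/2$, formula (9) for $f=\ell_p$ and $f=\ell_{p-2}''$ gives, respectively,

$$\hat a_f(\xi)=\Gamma(p+1)\left(\frac\pi{\cosh\pi\xi}\right)^p,\qquad \hat a_f(\xi)=\Gamma(p+1)\left(\frac\pi{\cosh\pi\xi}\right)^{p-2}.$$

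Both transforms are even, so both functions satisfy $A_f=e^yB_f$. The second function is nonzero and has integral zero. It therefore suffices to show $|\ell_{p-2}''|\le C\ell_p$, which also justifies the use of (9).

Splitting the Lévy measure at $|t|=1$ gives $\ell_{p-2}=b*P$, where $P$ is compound Poisson and $b$ collects the small jumps. The transform $\tilde b$ is entire. It decays exponentially on $|\operatorname{Re}s|\le1$, because the Lévy density is at least a multiple of $t^{-2}$ near zero. Thus $|b''(y)|\le Ce^{-|y|}$.

On the other hand, $b*\ell_2$ is a mixture of translated logistic densities, so it is at least $C^{-1}e^{-|y|}$. Convolving with $P$ proves the bound. The densities $\ell_p\pm\eta\ell_{p-2}''$ then have the same M-quantiles for small $\eta>0$. $\square$

**Remark 1.** The converse cannot hold for all convex losses. The loss $g(u)=\cosh u-1$ grows faster than (2) allows, yet it is determining. Indeed, $A_F-B_F$ is a positive multiple of $\sinh(y-M_F(1/2))$. So $G_F$ determines $A_F$ up to a constant factor, and $A_F''-A_F=dF$ determines $F$.

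## 4 Application to panel data

Table 1 applies the theorems to several losses. As in Danilevicz et al. (2024), $g_3$ is the Huber loss with constant $c$. The threshold in the last row is $-\min_{x>0}(\sin x)/x=0.2172\ldots$

| Loss | Criterion | Determining |
|---|---|---|
| Pseudo-Huber $\sqrt{1+u^2}-1$, and $\log\cosh u$ | $g''$ has a positive Fourier transform | Yes |
| Fair, $\lvert u\rvert-\log(1+\lvert u\rvert)$ | Pólya's criterion for $g''$ | Yes |
| $g''(u)=(1-\lvert u\rvert)_+$ | $\kappa(\xi)=(1-\cos\xi)/\xi^2$ | Yes |
| $g''(u)=(1-u^2)_+$ | $\kappa(\xi)=2(\sin\xi-\xi\cos\xi)/\xi^3$ | No |
| $g_3$ convolved with $N(0,s^2)$, $s>0$, minus its value at zero | $\kappa(\xi)=e^{-s^2\xi^2/2}\sin(c\xi)/\xi$ | No |
| $g_3(u)+a\lvert u\rvert$, $a>0$ | $\kappa(\xi)=a+\sin(c\xi)/\xi$ | Exactly when $a/c\ge0.2172\ldots$ |

Table 1: Whether the M-quantiles determine the distribution.

**Corollary 1.** *Assume (A1).*

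i) *Let $g$ be of negative type, and suppose that (1) holds with conditional laws in $\mathcal P$. Then $\alpha_i(\cdot)$ and $\boldsymbol\beta(\cdot)$ determine all conditional quantiles. If $\boldsymbol\beta(\tau)=\boldsymbol\beta$ for all $\tau$, then the conditional law of $Y_{ij}-\mathbf X_{ij}\boldsymbol\beta$ does not depend on $\mathbf X_{ij}$.*

ii) *Suppose that $g$ satisfies (A2)–(A3) and is not of negative type, or that $g(u)=|u|^p$ with $p>2$. Then there is a panel with a binary regressor for which (1) holds with $\beta(\tau)=0$ at every level, while the quantile slope is nonzero on an interval of levels.*

*Proof.* Part i) follows from Theorem 1 and translation equivariance.

For ii), take the two laws $F_0\ne F_1$ supplied by Theorem 2 or 3. Let $Y_{ij}=\alpha_i+U_{ij}$, where $U_{ij}$ has law $F_x$ given $X_{ij}=x$. The conditional M-quantile is $\alpha_i+M_{F_0}(\tau)$ for both values of $x$. The quantile slope is $F_1^{-1}(\tau)-F_0^{-1}(\tau)$, which is continuous and not identically zero. $\square$

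## 5 Conclusion

Negative type guarantees that M-quantiles determine the distribution among those with finite expected loss. It is the exact criterion for bounded concave scores satisfying (A3) and for power losses. A smooth robust loss that retains all distributional information is therefore available: the pseudo-Huber and log-cosh losses satisfy $\int t\,k(dt)<\infty$, so they require no moment assumption.

The converse proved here does not cover continuous scores with corners, including the unsmoothed Huber score. It also does not measure how far apart two distributions with the same M-quantiles can be.
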